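# A Little Load Slack Makes Local Sparsification Exponentially Accurate

Claude

*Autonomous unpublished manuscript*

## Abstract

In local sparsification, each request of a random bipartite market keeps at most $k$ edges without seeing the other requests. A coordinator then computes an assignment on the retained edges. For independent requests with known distributions, the worst-case fraction of the maximum matching that is lost is known to be $k^{-1/2\pm o(1)}$. This says little about unmet demand or assignment cost in a market that serves almost everyone.

We show that the loss becomes exponentially small in $k$ when the sparsified market carries an $\epsilon$ fraction less load than its benchmark. Fix any full-information assignment rule, and sample menus by VarOpt from its exact conditional marginals. With $k=O(\epsilon^{-2}\log\frac1{\epsilon\delta})$, every request type keeps a $1-\delta$ fraction of its service probability. Neither the exponent $2$ nor the logarithmic dependence on $1/\delta$ can be improved. With $k=O(\epsilon^{-5}\log\frac1{\epsilon\delta})$, one assignment rule preserves all costs in $[0,1]$ up to a factor $1+\epsilon$ and an additive $\delta$ per request.

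For i.i.d. requests, no slack is needed at almost all market sizes: polylogarithmic menus give a $(1+\epsilon)$-approximation of the expected minimum cost, up to an inverse-polynomial additive term. Exceptional sizes do occur. We construct markets whose full graph serves all $n$ requests with high probability, while menus of size $n^{c/\log\log n}$ leave polynomially many unserved in expectation.

## 1 Introduction

Large allocation platforms rarely examine every compatible pair of a request and a resource. Ahmadian, Cohen and Roghani [1] model this restriction by a process with two stages.

1. **Local selection.** Each request sees its own compatible resources and reports a *menu* of at most $k$ of them. It knows the distribution of demand but not the other requests.
2. **Global assignment.** A coordinator assigns requests to resources using only the reported edges.

They measure the fraction of the expected maximum matching that survives, and show that it is close to one when a near-optimal fractional plan is well spread. Their subsequent work [2] removes that assumption. For independent requests the lost fraction is at most $\sqrt{3/k}$, and on some instances every local rule loses $k^{-1/2-o(1)}$.

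A platform, however, is usually judged by the requests it fails to serve and by the cost of serving the others. The taxi experiments of [1] report unmet demand, for example. If the full graph leaves one request in a million unserved, a $1\%$ loss in matching size multiplies unmet demand by about ten thousand. To certify an added failure rate of $\delta$, the bound of [2] needs menus of order $\delta^{-2}$. It gives no nontrivial guarantee for perfect matchings and does not address minimum-cost assignment.

We show that a small reduction in load removes this polynomial barrier. Our results hold for arbitrary compatibility sets, provided that requests are independent and menus are sampled from the exact conditional marginals of a benchmark rule.

- **Service probabilities (Theorem 1).** At load $1-\epsilon$, menus of size $O(\epsilon^{-2}\log\frac1{\epsilon\delta})$ let the coordinator serve every type with at least $1-\delta$ times its benchmark probability at load $1$.
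- **All costs at once (Theorem 2).** At the same load, menus of size $O(\epsilon^{-5}\log\frac1{\epsilon\delta})$ suffice to keep the probability of every outcome below $1+\epsilon$ times its benchmark value. Being unserved is one of the outcomes, and it alone has an extra additive $\delta$.
- **The i.i.d. model (Corollaries 3–5).** For fixed $\epsilon$ and costs in $[0,1]$, $n$ requests with logarithmic menus cost no more than $(1+\epsilon)n$ requests with full information, up to an inverse-polynomial term. Serving everyone with high probability is preserved in the same way. At almost all market sizes, polylogarithmic menus give a $(1+\epsilon)$-approximation with no slack, up to the same additive term.
- **Limits (Proposition 6 and Theorem 7).** In Theorem 1 the exponent of $1/\epsilon$ and the dependence on $\delta$ are each optimal. At exceptional market sizes, no polylogarithmic menu approximates unmet demand within any constant factor.

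### 1.1 Technical Overview

We start from the decomposition of [2]. VarOpt sampling splits the benchmark's marginals into *heavy* mass, which lies on edges that are always retained, and *light* mass, which can be spread evenly over the menu. Following [2, 4], we route the heavy mass by a *stable* fractional assignment. Inserting a request then only raises light demand and only lowers free capacity, by at most one unit in total. It remains to fit the light demand into the free capacity. The variance bounds used for this step in [2] give a polynomial loss, which is unavoidable at equal loads.

Our first step is to calibrate the stable assignment at one load and run it at a lower one. An exponential tilt of the lighter market toward congestion is still stochastically dominated by the heavier market. Light demand and free capacity therefore have one-sided exponential tails relative to their calibrated means. The same comparison controls the *reciprocal* of the capacity that a request sees on its menu, with almost no loss in the mean. This gives the exponent $2$ in Theorem 1.

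Lowering the load can change which heavy edges are used, so this argument does not control costs. For Theorem 2 we calibrate over a ladder of loads, reach each rung by adding simulated requests, and average the resulting assignments. Shifting the ladder by one rung barely changes the mean of a bounded quantity. This gives two-sided concentration of free capacity while keeping every edge marginal under control.

### 1.2 Related work

**Local sparsification.** The model and the use of VarOpt [8] with benchmark marginals are from [1]. The closest work is [2]. We take from it the threshold split of the marginals and the construction of a stable map by averaging weighted matchings, which builds on Behnezhad [4]. Scaling light edges by realized over expected free capacity also comes from these papers. For the plain matching-size ratio, the bound of [2] is better by a logarithmic factor than the one implied by Theorem 1.

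**Concentration under thinning.** Alon et al. [3] bound the upper tail of a monotone Lipschitz function of thinned independent bits by its mean before thinning. Lemma A.2 extends their inequality to multi-valued coordinates and adds a monotone weight. We prove it by a coupling in the spirit of Holley [13]. Comparing with an optimum that carries more traffic is a familiar form of resource augmentation [14].

**Other sparsifiers.** Stochastic matching with few queries [4, 5, 6, 9, 10] concerns independently realized edges and preserves a fraction of the matching's size or weight. Much smaller losses are known when every pair is compatible, as in random $k$-out bipartite graphs [16] and symmetric process flexibility [7].

**Induced matchings.** Ruzsa–Szemerédi graphs [11] underlie matching lower bounds in streaming [12]. The lower bound of [2] also uses independent arrivals to select a hidden induced matching. Theorem 7 does this in a market whose full graph almost always serves everyone.

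## 2 Problem Definition and the Full-Information Baseline

### 2.1 The Market and Its Load

There is a finite set $V$ of unit-capacity resources and a finite set of request positions. Position $i$ independently draws a type $t$ from a known distribution with finite support. We call $u=(i,t)$ a *state*. It has probability $p_u>0$ and a set $\Gamma(u)\subseteq V$ of compatible resources.

An *assignment* gives each request an outcome in $\Gamma(u)\cup\{\bot\}$ and uses each resource at most once. The outcome $\bot$ means that the request is unserved.

In the market at **load** $\lambda\in(0,1]$, each request is present independently with probability $\lambda$. Load $1$ is the original instance.

### 2.2 Local Rules and Benchmarks

A *local rule of size $k$* chooses a random menu $S\subseteq\Gamma(u)$ with $|S|\le k$ from the state $u$ alone. The graph of retained edges is $G_S$. Our upper bounds use private randomness. Our lower bounds also allow shared randomness independent of the arrivals.

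A *benchmark* is any randomized assignment rule that sees the whole market at load $1$. Its conditional marginals are
$$x_{uo}=\Pr[\text{request } i \text{ receives outcome } o\mid \text{its state is } u].$$
They satisfy $\sum_o x_{uo}=1$ for each state, and $\sum_u p_ux_{uv}\le1$ for each resource.

### 2.3 Costs in the I.I.D. Model

In the model of [1], exactly $n$ requests draw types from one distribution. Give each pair of a type and an outcome, including $\bot$, a cost in $[0,1]$. Let $\mathrm{OPT}(n)$ be the expected minimum total cost in the full graph, and let $\mathrm{OPT}_S(n)$ be the same quantity in $G_S$. *Unmet demand* is the case in which $\bot$ costs $1$ and every resource costs $0$.

Throughout, $\epsilon,\delta,\gamma\in(0,1/2]$, and $C$ is a sufficiently large absolute constant.

## 3 Algorithmic Framework: From a Busier Market to Local Menus

### 3.1 Sampling the Menus

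**Definition (VarOpt menus of a benchmark).** If at most $k$ resources have $x_{uv}>0$, keep them all and set $\beta_u=0$. Otherwise choose $\beta_u>0$ with $\sum_{v}\min\{1,x_{uv}/\beta_u\}=k$, and sample exactly $k$ resources so that
$$\Pr[v\in S]=\min\{1,x_{uv}/\beta_u\}.$$
Different requests sample independently.

VarOpt [8] produces such a sample. We use only its size and its inclusion probabilities.

### 3.2 Guarantees for Independent Requests

**Theorem 1 (Service probabilities).** *Fix an instance with independent requests and a benchmark. Use its VarOpt menus with*
$$k\ge C\epsilon^{-2}\log\frac1{\epsilon\delta}.$$
*At every load $\lambda\le1-\epsilon$ there is a randomized assignment rule on $G_S$ such that, for every state $u$,*
$$\Pr[\text{served}\mid\text{present in state }u]\ \ge\ (1-\delta)(1-x_{u\bot}).$$

**Theorem 2 (All outcomes).** *In the same setting, let*
$$k\ge C\epsilon^{-5}\log\frac1{\epsilon\delta}.$$
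*At every load $\lambda\le1-\epsilon$ there is a randomized assignment rule on $G_S$ such that, for every state $u$ and resource $v$,*
$$\Pr[\text{assigned to }v\mid\text{present in state }u]\le(1+\epsilon)\,x_{uv},$$
$$\Pr[\text{unserved}\mid\text{present in state }u]\le(1+\epsilon)\,x_{u\bot}+\delta.$$

The proofs are in Appendices A–C. The assignment rules in them use the states of the present requests and simulate additional requests. We make no claim about their running time. If the goal is total cost or total unmet demand, the coordinator does at least as well by solving an ordinary assignment problem on $G_S$.

### 3.3 Consequences for I.I.D. Requests

The next three statements are proved in Appendix D.

**Corollary 3 (Cost against a larger market).** *Consider i.i.d. requests with costs in $[0,1]$, and let $N\ge(1+\epsilon)n$. There is a local rule of size $O(\epsilon^{-5}\log\frac1{\epsilon\delta})$ with*
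$$\mathrm{OPT}_S(n)\le\mathrm{OPT}(N)+\delta n.$$
*For unmet demand, size $O(\epsilon^{-2}\log\frac1{\epsilon\delta})$ suffices.*

**Corollary 4 (Serving everyone).** *Suppose the full graph can serve all of $N\ge(1+\epsilon)n$ i.i.d. requests with probability at least $1-\gamma$. Then there is a local rule of size $O(\epsilon^{-2}\log\frac n{\epsilon\gamma})$ under which $G_S$ can serve all of $n$ requests with probability at least $1-7\gamma/\epsilon$.*

Since $\mathrm{OPT}$ is monotone, it cannot grow rapidly at many market sizes. This allows a comparison at equal loads.

**Corollary 5 (No slack at almost all sizes).** *Fix the resources, the type distribution, costs in $[0,1]$, and $n$. For all but at most $\gamma n$ integers $j\in[n,2n)$, there is a local rule of size $O\big((\epsilon\gamma)^{-5}\log^6\frac1{\epsilon\gamma\delta}\big)$ for $j$ i.i.d. requests with*
$$\mathrm{OPT}_S(j)\le(1+\epsilon)\,\mathrm{OPT}(j)+\delta n.$$
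*For unmet demand, size $O\big((\epsilon\gamma)^{-2}\log^3\frac1{\epsilon\gamma\delta}\big)$ suffices.*

For example, fixed $\epsilon$, $\gamma=1/\log n$ and $\delta=n^{-10}$ give polylogarithmic menus.

## 4 Hard Instances

### 4.1 The Menu Size in Theorem 1

**Proposition 6.** *Suppose local rules of size $k(\epsilon,\delta)$ achieve the conclusion of Theorem 1 for all instances and benchmarks. Then:*

1. *$k(\epsilon,\epsilon)\ge\epsilon^{-2+o(1)}$ as $\epsilon\to0$.*
2. *$k(\epsilon,\delta)=\Omega(\epsilon^{-1}\log(1/\delta))$ whenever $\delta\le\epsilon^4$ and $\delta$ is below an absolute constant.*

*Proof.* (1) Take a maximum matching as the benchmark, and let the coordinator ignore each request with probability $\epsilon$. The assumed guarantee preserves a $(1-\epsilon)^2$ fraction of the expected maximum matching. By [2, Theorem 4.1], for every large $k$ there is an instance on which every local rule of size $k$ loses a $k^{-1/2-o(1)}$ fraction. The claim follows.

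(2) Take $m=\lceil\epsilon^{-1}\ln(1/\delta)\rceil$ resources. Each has a dedicated request, compatible with that resource alone with probability $1-\epsilon$ and with nothing otherwise. One further request is compatible with all resources, as in the hub example of [2]. The benchmark gives priority to dedicated requests, so it fails the hub with probability $(1-\epsilon)^m\le\delta$.

The assumed guarantee leaves at most $(m+2)\delta$ requests with nonempty neighborhoods unserved in expectation. At load $1-\epsilon$, with probability at least $(1-\epsilon)^{2k+1}$, the hub is present and every resource on its menu is needed by a dedicated request. Hence $(1-\epsilon)^{2k+1}\le(m+2)\delta\le\sqrt\delta$. ∎

### 4.2 Critical Market Sizes

**Theorem 7 (Slack cannot always be removed).** *There is a constant $c>0$ such that, for infinitely many $n$, some instance with $n$ i.i.d. requests has both of the following properties.*

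1. *The expected unmet demand of the full graph is at most $n^{-c}$.*
2. *Under every local rule of size at most $n^{c/\log\log n}$, the expected unmet demand of $G_S$ is at least $n^{c}$.*

The proof is in Appendix E. It shows that neither the slack in Corollary 3 nor the exceptional set in Corollary 5 can be dropped.

## 5 Conclusion and Open Questions

For independent requests, a small reduction in load changes the error of local sparsification from polynomial to exponential in the menu size. The guarantee holds type by type and extends to bounded assignment costs. In the i.i.d. model, polylogarithmic menus are nearly cost-optimal without slack at all but a small fraction of market sizes.

We do not know whether Theorem 2 holds with $\epsilon^{-2}$ in place of $\epsilon^{-5}$. Proposition 6 treats the two parameters of Theorem 1 separately and does not prove a lower bound of $\epsilon^{-2}\log(1/\delta)$. We have also assumed exact marginals, and leave open how many simulations are needed to learn menus with these guarantees.

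## Appendix A. Stable Assignments and Tilting

### A.1 Configurations

A *card* $c=(u,S)$ is a state together with a menu. Its probability is $p_c=p_u\Pr[S\mid u]$, and we consider only cards with $p_c>0$. A *configuration* $\omega$ gives each position a card or marks it absent. Write $|\omega|$ for the number of present requests, and $\omega'\le\omega$ if $\omega'$ is obtained from $\omega$ by deleting requests.

Let $\mu_\lambda$ be the law of the configuration at load $\lambda$, with expectation $\mathbb E_\lambda$. A superscript $c$ means that the position $i$ of card $c$ is conditioned to be present with that card. For a nondecreasing function $g$, both $\mathbb E_\lambda g$ and $\mathbb E^c_\lambda g$ are nondecreasing in $\lambda$.

Call a function $f$ **regular** if inserting any one request increases it by an amount in $[0,1]$. Changing one coordinate then changes $f$ by at most $1$, so
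$$|\mathbb E^c_\lambda f-\mathbb E_\lambda f|\le1. \tag{1}$$

Both upper bounds use two reductions.

- It suffices to construct a fractional matching on $G_S$. Every bipartite fractional matching is the mean of a random integral one.
- It suffices to work at any load $\lambda^*\ge\lambda$. The coordinator fills each absent position with a simulated card with probability $(\lambda^*-\lambda)/(1-\lambda)$, and discards the simulated requests at the end. Given a real request with card $c$, the padded configuration has law $\mu^c_{\lambda^*}$.

### A.2 The reduced market

Introduce an option $\mathsf L$, meaning that a request will be placed later somewhere on its menu. Define the targets
$$z_{uv}=(x_{uv}-\beta_u)_+,\qquad z_{u\mathsf L}=\ell_u:=k\beta_u=\sum_v\min\{x_{uv},\beta_u\},\qquad z_{u\bot}=x_{u\bot}.$$

A *reduced assignment* gives each present request one option: a resource with $z_{uv}>0$, the option $\mathsf L$ if $\ell_u>0$, or $\bot$. Each resource is used at most once. The options $\mathsf L$ and $\bot$ have unlimited capacity. A resource with $z_{uv}>0$ is always on the menu.

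For a fractional reduced assignment $X$, write
$$L_i=X_{i\mathsf L},\qquad F_v=1-\sum_iX_{iv},\qquad D_v=\frac1k\sum_{i:\,v\in S_i}L_i .$$
These are the light demand of $i$, the free capacity of $v$, and the light demand offered to $v$. We set $X_{io}=0$ for absent requests. Note that $L_i>0$ implies $|S_i|=k$.

The next lemma adapts [2, Lemma 3.4] to preserve edge marginals over a set of loads.

**Lemma A.1 (Stable map).** *Let $\Lambda$ be a nonempty finite set of loads. There is a map $\omega\mapsto X(\omega)$ to fractional reduced assignments with the following properties.*

1. *Inserting a request does not decrease any $L_i$ or $X_{i\bot}$ and does not increase any $F_v$. The absolute changes of these quantities sum to $1$.*
2. *For every card $c=(u,S)$ at position $i$ and every option $o$,*
$$\sum_{\lambda\in\Lambda}\lambda\,\mathbb E^c_\lambda X_{io}=z_{uo}\sum_{\lambda\in\Lambda}\lambda. \tag{2}$$
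3. *For every resource $v$,*
$$\sum_{\lambda\in\Lambda}\mathbb E_\lambda[1-F_v+D_v]\le\sum_{\lambda\in\Lambda}\lambda. \tag{3}$$

*Proof.* For real weights $\theta=(\theta_{uo})$, let $M_\theta(\omega)$ be the reduced assignment of maximum weight. Break ties by secondary weights that are distinct powers of two on the pairs $(u,o)$. These maps ignore the menus, and there are finitely many of them.

View $\mathsf L$ and $\bot$ as two private slots for each position, and view each resource as a slot. A reduced assignment is then a matching that covers all present requests. Compare $M_\theta$ before and after inserting request $i$. In the symmetric difference, $i$ has degree one and every other request has degree zero or two.

A component avoiding $i$ could be switched in either matching. The two switches have opposite, nonzero effects on the tie-broken weight, so one would be an improvement. Hence the symmetric difference is a single path from $i$ to a previously empty slot. The set of occupied slots grows by exactly that slot. This proves property 1 for each $M_\theta$, and therefore for every fixed convex combination of these maps.

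Now draw the load uniformly from $\Lambda$, and let $\bar\lambda$ be its mean. Let $y(\theta)_{uo}$ be the probability that state $u$ is present and $M_\theta$ gives it option $o$. Put $y^*_{uo}=\bar\lambda p_uz_{uo}$.

The vector $y^*$ is achieved by the following randomized reduced assignment. Fill all absent positions with fresh types, run the benchmark, and remove the added requests. Then replace each outcome $v$ by $\mathsf L$ with probability $\min\{x_{uv},\beta_u\}/x_{uv}$.

Optimality of $M_\theta$ thus gives $\langle\theta,y(\theta)\rangle\ge\langle\theta,y^*\rangle$ for every $\theta$. By separation, $y^*$ is a convex combination of the vectors $y(\theta)$. Let $X$ be the same combination of the maps $M_\theta$. Since $X$ ignores menus, (2) follows.

Finally, $\Pr[v\in S\mid u]\,\ell_u/k=\min\{x_{uv},\beta_u\}$. By (2), the left side of (3) equals $(\sum_{\lambda\in\Lambda}\lambda)\sum_up_ux_{uv}$, which proves (3). ∎

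By property 1, the function $kD_v$ is regular. So is $-\sum_v\alpha_vF_v$ for any fixed coefficients $\alpha_v\in[0,1]$.

### A.3 Tilting between two loads

**Lemma A.2.** *Let $\eta>0$ and $\lambda'=e^\eta\lambda\le1$. Let $f$ be regular, and let $g\ge0$ be nondecreasing.*

1. *For $0\le s\le\eta$, the law $\nu_s\propto e^{sf}\mu_\lambda$ is stochastically dominated by $\mu_{\lambda'}$.*
2. *$\mathbb E_\lambda[g\,e^{\eta f}]\le\mathbb E_{\lambda'}[g]\,\exp(\eta\,\mathbb E_{\lambda'}f)$.*
3. *$\mathbb E_{\lambda'}[e^{-\eta f}]\le\exp(-\eta\,\mathbb E_\lambda f)$.*

*The same statements hold when all measures are conditioned on one card.*

*Proof.* Fix all coordinates except $i$. Let $\Delta_c\in[0,1]$ be the increase in $f$ when card $c$ is inserted at $i$. Then
$$\nu_s(\omega_i=c\mid\omega_{-i})=\frac{\lambda p_ce^{s\Delta_c}}{1-\lambda+\lambda\sum_{c'}p_{c'}e^{s\Delta_{c'}}}\le\lambda' p_c .$$
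By averaging, the same bound holds for $\nu_s(\omega_i=c\mid\omega_{<i})$.

Draw $\omega'\sim\mu_{\lambda'}$ one coordinate at a time. When $\omega'_i=c$, keep this card in $\omega$ with probability $\nu_s(\omega_i=c\mid\omega_{<i})/(\lambda'p_c)$. In all other cases mark $i$ absent in $\omega$. Then $\omega\sim\nu_s$ and $\omega\le\omega'$, which proves part 1.

It follows that
$$\frac{d}{ds}\ln\mathbb E_\lambda e^{sf}=\mathbb E_{\nu_s}f\le\mathbb E_{\lambda'}f.$$
Integrate over $[0,\eta]$, and use $\mathbb E_\lambda[ge^{\eta f}]=\mathbb E_{\nu_\eta}[g]\,\mathbb E_\lambda e^{\eta f}$ with part 1. This proves part 2.

For part 3, consider the law proportional to $e^{-sf}\mu_{\lambda'}$. Each conditional card probability is at least $\lambda'p_ce^{-s}\ge\lambda p_c$. The same coupling with the roles reversed shows that this law dominates $\mu_\lambda$. Hence $\frac d{ds}\ln\mathbb E_{\lambda'}e^{-sf}\le-\mathbb E_\lambda f$, and we integrate again.

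For the conditional statements, apply these arguments to the remaining positions. ∎

The conditional form of part 2, Markov's inequality and (1) give, for $s\ge0$,
$$\mathbb E^c_\lambda\big[g\cdot\mathbf 1\{f>\mathbb E_{\lambda'}f+s\}\big]\le e^{\eta(1-s)}\,\mathbb E^c_{\lambda'}[g]. \tag{4}$$

## Appendix B. Proof of Theorem 1

Set $\eta=\epsilon/3$, $\sigma=\eta/2$, and $\lambda_j=e^{-(3-j)\eta}$ for $j=0,1,2$. Write $\mathbb E_j$ for $\mathbb E_{\lambda_j}$. Since $\lambda_0\ge1-\epsilon$, we may work at load $\lambda_0$. The hypothesis on $k$ gives $k\ge16/\sigma^2$.

Apply Lemma A.1 with $\Lambda=\{\lambda_2\}$, and put $q_v=\mathbb E_2F_v$. Since $1-\lambda_2\ge\sigma$, (2) and (3) give
$$\mathbb E_2^cL_i=\ell_u,\qquad \mathbb E^c_2X_{i\bot}=x_{u\bot},\qquad \mathbb E_2D_v\le q_v-\sigma. \tag{5}$$
In particular, $\sigma\le q_v\le1$.

### B.1 Fractional matching on the menus

For a menu $S$ and a resource $v$, define
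$$Z_S=\frac1k\sum_{w\in S}\frac{F_w}{q_w},\qquad \varphi(z)=\frac1{\max\{z,1/2\}},\qquad W_v=\frac1k\sum_{i:\,v\in S_i}L_i\,\varphi(Z_{S_i}).$$
The function $W_v$ is nondecreasing. For $|S|=k$, the function $-k\sigma Z_S$ is regular and $\mathbb E_2Z_S=1$.

For $v\in S_i$, put
$$Y_{iv}=\frac{L_iF_v}{k\,q_v\,Z_{S_i}}\quad\text{if } Z_{S_i}\ge\tfrac12\text{ and }W_v\le q_v,$$
and put $Y_{iv}=0$ otherwise.

Then $\sum_vY_{iv}\le L_i$. If $W_v\le q_v$, we have $\sum_iY_{iv}\le F_vW_v/q_v\le F_v$, and otherwise this sum is zero. So $X_{iv}+Y_{iv}$ is a fractional matching on $G_S$.

It places all of $L_i$ unless $Z_{S_i}<1/2$ or $W_v>q_v$ for some $v\in S_i$. We now bound these events.

### B.2 The mean of $W_v$

**Claim B.1.** $\mathbb E_1W_v\le q_v-\sigma/2$.

*Proof.* For all $z\ge0$,
$$\varphi(z)\le\tfrac34+\tfrac14e^{4(1-z)}. \tag{6}$$
For $z=1+d\ge1$, this follows from $(1-e^{-4d})/4\le d/(1+2d)\le d/(1+d)$. For $z=1-d\in[1/2,1]$, it follows from $(e^{4d}-1)/4\ge d+2d^2\ge d/(1-d)$. Below $1/2$ the left side is constant and the right side only grows as $z$ decreases.

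Fix a card $c=(u,S)$ at position $i$ with $\ell_u>0$. The function $-4Z_S/\eta$ is regular because $4/\eta\le k\sigma$. By (1), $\mathbb E_2^cZ_S\ge1-1/(k\sigma)$. Part 2 of Lemma A.2, with $g=L_i$, gives
$$\mathbb E_1^c\big[L_ie^{4(1-Z_S)}\big]\le\ell_u\,e^{4/(k\sigma)}\le(1+\sigma/2)\,\ell_u.$$
Also $\mathbb E_1^cL_i\le\ell_u$. By (6),
$$\mathbb E^c_1[L_i\varphi(Z_S)]\le(1+\sigma/2)\,\ell_u.$$
Sum over the cards whose menu contains $v$, with weights $\lambda_1p_c/k\le\lambda_2p_c/k$. This gives $\mathbb E_1W_v\le(1+\sigma/2)\,\mathbb E_2D_v$, and (5) completes the proof. ∎

### B.3 A regular substitute for $W_v$

Define the nondecreasing functions
$$D_{vw}=\frac1k\sum_{i:\,v,w\in S_i}L_i.$$
They satisfy $D_{vw}\le D_w$ and $\sum_wD_{vw}=kD_v$. Let $\mathcal B_v$ be the event that $D_{vw}>q_w$ for some $w$.

**Claim B.2.** *There is a regular function $f_v\le kW_v/4$ that equals $kW_v/4$ outside $\mathcal B_v$.*

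*Proof.* Define
$$f_v(\omega)=\min_{\omega'\le\omega}\Big\{\frac k4W_v(\omega')+|\omega|-|\omega'|\Big\}.$$
Taking $\omega'=\omega$ shows that $f_v\le kW_v/4$.

An insertion raises $f_v$ by at most $1$, because the old minimizer is still available. It cannot lower $f_v$: deleting the inserted request from the new minimizer, if it is there, gives a candidate for the old configuration of no larger value. So $f_v$ is regular.

Next consider an insertion into a configuration outside $\mathcal B_v$, and write $\Delta$ for the resulting change. Since $\varphi\le2$ and $\varphi$ is $4$-Lipschitz,
$$\Delta W_v\le\frac2k\sum_i\Delta L_i+\frac4k\sum_w\frac{D_{vw}}{q_w}\,|\Delta F_w|\le\frac4k .$$
Here $D_{vw}$ is evaluated before the insertion, and the last step uses property 1 of Lemma A.1.

If $\omega\notin\mathcal B_v$, then no configuration below $\omega$ is in $\mathcal B_v$. Inserting requests one at a time gives $\frac k4(W_v(\omega)-W_v(\omega'))\le|\omega|-|\omega'|$ for all $\omega'\le\omega$. Hence $f_v(\omega)=kW_v(\omega)/4$. ∎

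### B.4 The discarded mass

Fix a card $c=(u,S)$ at position $i$ with $\ell_u>0$. We bound three contributions.

*Too little free capacity.* The function $L_i\mathbf 1\{Z_S<1/2\}$ is nondecreasing, so we may raise the load from $\lambda_0$ to $\lambda_1$. Applying (4) to $-k\sigma Z_S$ between $\lambda_1$ and $\lambda_2$ gives
$$\mathbb E_0^c\big[L_i\mathbf 1\{Z_S<1/2\}\big]\le\ell_u\,e^{\eta-\eta k\sigma/2}. \tag{7}$$

*A large value of $f_v$.* By the two claims, $\mathbb E_1f_v\le kq_v/4-k\sigma/8$. Applying (4) between $\lambda_0$ and $\lambda_1$ gives
$$\mathbb E_0^c\big[L_i\mathbf 1\{f_v>kq_v/4\}\big]\le\ell_u\,e^{\eta-\eta k\sigma/8}. \tag{8}$$

*The event $\mathcal B_v$.* Since $q_w\ge\sigma$ and $D_{vw}\le D_w$,
$$\mathbf 1_{\mathcal B_v}\le\sigma^{-1}\sum_wD_{vw}\mathbf 1\{D_w>q_w\}.$$
Apply (4) between $\lambda_0$ and $\lambda_1$, with $f=kD_w$ and $g=L_iD_{vw}$. Since $\mathbb E_1D_w\le q_w-\sigma$, summing over $w$ gives
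$$\mathbb E_0^c[L_i\mathbf 1_{\mathcal B_v}]\le\sigma^{-1}e^{\eta-\eta k\sigma}\,\mathbb E_1^c[L_i\cdot kD_v].$$
Since $\mathbb E_2[kD_v]\le k$, integrating (4) over $s$, between $\lambda_1$ and $\lambda_2$, gives $\mathbb E_1^c[L_i\cdot kD_v]\le\ell_u(k+e^\eta/\eta)\le2k\ell_u$. Hence
$$\mathbb E_0^c[L_i\mathbf 1_{\mathcal B_v}]\le\ell_u\,\frac{2k}\sigma\,e^{\eta-\eta k\sigma}. \tag{9}$$

By Claim B.2, $W_v>q_v$ implies either $\mathcal B_v$ or $f_v>kq_v/4$. Add (7) to the sum of (8) and (9) over $v\in S$. The expected light mass left unplaced is at most
$$\ell_u\,e^\eta\Big(1+k+\frac{2k^2}\sigma\Big)e^{-\eta k\sigma/8}\le\delta\,\ell_u,$$
because $\eta\sigma=\epsilon^2/18$ and $k\ge C\epsilon^{-2}\log\frac1{\epsilon\delta}$. Cards with $\ell_u=0$ have no light mass.

Finally, $X_{i\bot}$ is nondecreasing, so $\mathbb E_0^cX_{i\bot}\le x_{u\bot}$ by (5). The request is therefore unserved with probability at most
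$$x_{u\bot}+\delta\ell_u\le x_{u\bot}+\delta(1-x_{u\bot}).$$
Averaging over its menu proves the theorem. ∎

## Appendix C. Proof of Theorem 2

### C.1 A ladder of loads

Set
$$a=\frac\epsilon8,\qquad\sigma=\frac a2,\qquad m=\Big\lceil\frac{10}{\sigma^2}\Big\rceil,\qquad\eta=\frac am,$$
and let $\lambda_j=e^{-2a+(j-1)\eta}$ for $0\le j\le m+1$. Then $\lambda_1\ge1-\epsilon$ and $\lambda_{m+1}=e^{-a}$. We work at load $\lambda_1$ and again write $\mathbb E_j$ for $\mathbb E_{\lambda_j}$.

Apply Lemma A.1 with $\Lambda=\{\lambda_1,\dots,\lambda_{m+1}\}$. Starting from $\omega^1\sim\mu_{\lambda_1}$, pad repeatedly to obtain $\omega^1\le\dots\le\omega^m$ with $\omega^j\sim\mu_{\lambda_j}$. For any function $f$, write
$$\bar f=\frac1m\sum_{j=1}^mf(\omega^j).$$
The symbols $\mathbb E^c$ and $\Pr^c$ condition on card $c$ being present in $\omega^1$. Under this conditioning, $\omega^j\sim\mu^c_{\lambda_j}$.

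All terms in (2) are nonnegative, so
$$\mathbb E^c\bar X_{io}\le\frac{\sum_{j=1}^{m+1}\lambda_j}{m\lambda_1}\,z_{uo}\le\Big(1+\frac1m\Big)e^a z_{uo}\le e^{2a}z_{uo}. \tag{10}$$

Put $q_v=\mathbb E\bar F_v$ and $d_v=\frac1m\sum_{j=2}^{m+1}\mathbb E_jD_v$. Dropping nonnegative terms from (3) gives $1-q_v+d_v\le(1+1/m)e^{-a}\le1-\sigma$. Thus
$$d_v+\sigma\le q_v\le1. \tag{11}$$

### C.2 Two-sided concentration

Let $f$ be regular, and define its shifted means
$$f^+=\frac1m\sum_{j=2}^{m+1}\mathbb E_jf,\qquad f^-=\frac1m\sum_{j=0}^{m-1}\mathbb E_jf.$$
Hölder's inequality, parts 2 and 3 of Lemma A.2, and (1) give
$$\mathbb E^ce^{\eta\bar f}\le\prod_{j=1}^m\big(\mathbb E_j^ce^{\eta f}\big)^{1/m}\le e^{\eta(f^++1)},\qquad \mathbb E^ce^{-\eta\bar f}\le e^{-\eta(f^--1)}.$$
So each of the events $\bar f>f^++k/m$ and $\bar f<f^--k/m$ has conditional probability at most
$$\xi:=e^{\eta-\eta k/m}\le\frac\delta{2m+k+2}.$$
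The last inequality uses $\eta/m=\Theta(\epsilon^5)$ and the hypothesis on $k$.

Taking $f=kD_v$ gives
$$\Pr{}^c[\bar D_v>d_v+1/m]\le\xi. \tag{12}$$
If the range of $f$ has length at most $k$, telescoping gives $|f^\pm-\mathbb E\bar f|\le k/m$. Hence, for any fixed set $S$ of $k$ resources and fixed $\alpha\in[0,1]^S$,
$$\Pr{}^c\Big[\Big|\sum_{v\in S}\alpha_v(\bar F_v-q_v)\Big|>\frac{2k}m\Big]\le2\xi. \tag{13}$$

### C.3 Correcting for correlations

A resource may tend to be free exactly when a given request has light demand. Scaling by $\bar F_v/q_v$ would then use their edge too often. We compensate using their joint availability, an idea also used in [9, 10].

Call a card $c=(u,S)$ at position $i$ *active* if $\mathbb E^c\bar L_i\ge\delta$. For an active card and $v\in S$, define
$$r_{cv}=\frac{\mathbb E^c[\bar L_i\bar F_v]}{\mathbb E^c\bar L_i},\qquad b_{cv}=\max\{q_v,r_{cv}\},\qquad Z_c=\frac1k\sum_{v\in S}\frac{\bar F_v}{b_{cv}} .$$
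Put $\zeta=1-\sigma/2$.

**Claim C.1.** *For every active card, $\Pr^c[Z_c<\zeta]\le2\xi$.*

*Proof.* The set $A=\{v\in S:r_{cv}>q_v\}$ is determined by $c$. Applying (13) to its indicator gives
$$\sum_{v\in A}(r_{cv}-q_v)=\frac{\mathbb E^c\big[\bar L_i\sum_{v\in A}(\bar F_v-q_v)\big]}{\mathbb E^c\bar L_i}\le\frac{2k}m+\frac{2\xi k}\delta\le\frac{3k}m.$$
Since $b_{cv}\ge\sigma$, it follows that $\frac1k\sum_{v\in S}q_v/b_{cv}\ge1-3/(m\sigma)$.

Now apply (13) with $\alpha_v=\sigma/b_{cv}$. With conditional probability at least $1-2\xi$, we get $Z_c\ge1-5/(m\sigma)\ge\zeta$. ∎

### C.4 The assignment and its marginals

For a request $i$ in $\omega^1$ with an active card $c=(u,S)$, and for $v\in S$, put
$$Y_{iv}=\frac{\bar L_i\bar F_v}{k\,b_{cv}\,Z_c}\quad\text{if }Z_c\ge\zeta\text{ and }\bar D_v\le\zeta q_v.$$
Put $Y_{iv}=0$ in all other cases.

Then $\sum_vY_{iv}\le\bar L_i$. Whenever $\sum_iY_{iv}$ is nonzero, it is at most $\bar F_v\bar D_v/(\zeta q_v)\le\bar F_v$. Thus $\bar X_{iv}+Y_{iv}$, restricted to the requests of $\omega^1$, is a fractional matching on their menus.

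*Resource outcomes.* For an active card and $v\in S$, the bound $r_{cv}\le b_{cv}$ and (10) give
$$\mathbb E^cY_{iv}\le\frac{\mathbb E^c\bar L_i}{k\zeta}\le\frac{e^{2a}}\zeta\,\beta_u.$$
The same bound is trivial for inactive cards. Averaging over the menu gives at most $(e^{2a}/\zeta)\min\{x_{uv},\beta_u\}$. By (10), the heavy part contributes at most $e^{2a}(x_{uv}-\beta_u)_+$. The total is at most
$$\frac{e^{2a}}\zeta\,x_{uv}\le e^{3a}x_{uv}\le(1+\epsilon)x_{uv}.$$

*The outcome $\bot$.* An inactive card discards less than $\delta$ of light mass in expectation. For an active card, (11) gives
$$\zeta q_v\ge q_v-\sigma/2\ge d_v+1/m.$$
By (12) and Claim C.1, all of its light mass is placed except with probability $(k+2)\xi\le\delta$. Together with (10), the request is unserved with probability at most $e^{2a}x_{u\bot}+\delta\le(1+\epsilon)x_{u\bot}+\delta$. ∎

## Appendix D. Proofs of the I.I.D. Corollaries

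We first pass from a random number of requests to a fixed number. The maximum weight of a bipartite matching is a submodular function of the set of vertices present on one side [15]. The minimum assignment cost equals the total cost of serving nobody, minus the maximum weight of a matching whose weights are the savings. It is therefore supermodular in the set of requests.

Fix a menu rule that depends only on the type and samples independently. Supermodularity and exchangeability show that $j\mapsto\mathrm{OPT}_S(j)$ is convex. By Jensen's inequality,
$$\mathrm{OPT}_S(n)\le\mathbb E\,\mathrm{OPT}_S\big(\mathrm{Bin}(N,n/N)\big). \tag{14}$$

**Proof of Corollary 3.** As the benchmark, take a uniformly random minimum-cost assignment of $N$ requests. Its marginals depend only on the type. The load $\lambda=n/N$ is at most $1-\epsilon/2$. Theorem 2 with parameter $\epsilon/2$, together with (14), gives
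$$\mathrm{OPT}_S(n)\le\lambda\big((1+\epsilon/2)\,\mathrm{OPT}(N)+\delta N\big)\le\mathrm{OPT}(N)+\delta n.$$
For unmet demand, use Theorem 1 instead. ∎

**Proof of Corollary 4.** Put $\lambda=\sqrt{n/N}=e^{-\eta}$. Then $\eta\ge\epsilon/3$ and $\lambda\le1-\epsilon/4$.

On $N$ positions, let $f$ be the number of present requests that a maximum matching of the full graph leaves unserved. This function is regular. Part 1 of Lemma A.2 with $\lambda'=1$ gives
$$\frac{\mu_\lambda(f=0)}{\mathbb E_\lambda e^{\eta f}}=\nu_\eta(f=0)\ge\mu_1(f=0)\ge1-\gamma.$$
By Jensen's inequality, $\mathbb E_\lambda f\le\eta^{-1}\ln\frac1{1-\gamma}\le6\gamma/\epsilon$.

Regard the market at load $\lambda$ as a new instance, with absence represented by a null type. Apply Theorem 1 to it at load $\lambda$, with parameters $\epsilon/4$ and $\delta=\gamma/n$, and with a uniformly random maximum matching as the benchmark.

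The number of present non-null requests is $\mathrm{Bin}(N,n/N)$. At most $6\gamma/\epsilon+\gamma$ of them are unserved in expectation. Inequality (14) and Markov's inequality finish the proof. ∎

**Proof of Corollary 5.** Put $H=\ln(1+4/\delta)$ and $\alpha=\epsilon\gamma/(6H)$.

If $n<1/\alpha$, let each request keep its $2n$ cheapest edges, or all of them if it has fewer. This preserves the optimum for $j<2n$ requests, because a request using an omitted edge can move to an unused retained resource at no greater cost.

Otherwise let $s=\lceil2\alpha n\rceil\le3\alpha n$. The function $g(j)=\ln(\mathrm{OPT}(j)+\delta n)$ is nondecreasing, and $g(4n)-g(n)\le H$. Hence
$$\sum_{j=n}^{2n-1}\big(g(j+s)-g(j)\big)\le sH.$$
At most $2sH/\epsilon\le\gamma n$ of these terms exceed $\ln(1+\epsilon)$.

For every other $j$, apply Corollary 3 with slack $\alpha$ and $N=j+s\ge(1+\alpha)j$. This gives
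$$\mathrm{OPT}_S(j)\le\mathrm{OPT}(j+s)+2\delta n\le(1+\epsilon)\,\mathrm{OPT}(j)+3\delta n.$$
The menus have size $O(\alpha^{-5}\log\frac1{\alpha\delta})$, or $O(\alpha^{-2}\log\frac1{\alpha\delta})$ for unmet demand. Replacing $\delta$ by $\delta/3$ proves the statement. ∎

## Appendix E. Proof of Theorem 7

We use the following construction of Fischer et al. [11]; see also [12]. There is a constant $d\in(0,1)$ such that, for infinitely many $N$, some bipartite graph with sides $A,B$ of size $N$ has its edges partitioned into $T=N^{\Omega(1/\log\log N)}$ induced matchings $M_1,\dots,M_T$, each with at least $dN$ edges. We may assume $T\le N$. Let $A_j$ and $B_j$ be the endpoint sets of $M_j$.

### E.1 The instance

Set
$$\rho=\frac d4,\quad b=\rho^2,\quad K=\Big\lceil\frac2b\Big\rceil,\quad \tau=\frac{N^2}{2K\ln N},\quad R=\lceil\tau+3N\rceil,\quad n=N^{16K+20}.$$
A type of *rate* $r$ has probability $r/n$.

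One *gadget* has the following resources: the set $B$, a private resource for each $a\in A$, a pool of $\lfloor bN\rfloor$ resources, and $T$ disjoint reservoirs of $R$ resources each. It has two kinds of types.

- For each $a\in A$ there is a *flexible* type of rate $\rho$. It is compatible with its private resource, the pool, and its neighbors in $B$.
- For each $j\le T$ there is a *bulk* type of rate $\tau$. It is compatible with reservoir $j$, the private resources of $A_j$, and $B\setminus B_j$. Call this set $Q_j$. It has exactly $R+N$ resources.

The instance consists of $N^{16K-6}$ disjoint gadgets. All remaining probability goes to one filler type with $n$ resources of its own.

Let $P_j$ be the number of bulk requests of type $j$ in a given gadget. The total rate of a gadget is $O(N^3)$. By the standard Poisson approximation, its vector of type counts is within total variation distance $N^8/n=N^{-16K-12}$ of a vector of independent Poisson variables. For fixed $z>0$, Stirling's formula gives
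$$\Pr[\mathrm{Poisson}(\tau)>\tau+zN+O(1)]=N^{-Kz^2+o(1)}. \tag{15}$$

### E.2 The full graph

Call a flexible request a *duplicate* if it is not the first of its type. A gadget can serve all its requests if three conditions hold:

1. There are at most $bN$ duplicates.
2. At most one index $j$ has $P_j>R$.
3. Every $P_j$ is at most $R+N$.

To see this, send the duplicates to the pool. If some $P_j>R$, give $Q_j$ to bulk type $j$, and send the first request of each type in $A_j$ to its partner in $M_j$. All remaining requests use their own private resource or reservoir.

For Poisson counts, the number of duplicates is a sum of $N$ i.i.d. variables with exponential tails, each of mean at most $\rho^2/2=b/2$. So condition 1 fails with probability $e^{-\Omega(N)}$. By (15), conditions 2 and 3 fail with probabilities at most $N^{2-18K+o(1)}$ and $N^{1-16K+o(1)}$.

Including the approximation error, a gadget fails with probability at most $N^{1-16K+o(1)}$. It has more than $N^4$ requests with probability $e^{-\Omega(N^4)}$, and the filler requests can always be served. The total expected unmet demand is therefore at most
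$$N^{16K-6}\Big(N^4\cdot N^{1-16K+o(1)}+n\,e^{-\Omega(N^4)}\Big)=N^{-1+o(1)}.$$

### E.3 The sparsified graph

Consider a local rule of size $k\le bT$, and fix a gadget. Each $A_j$ has total rate at least $\rho dN=4bN$. So with probability $1-o(1)$, the gadget has at most $N$ flexible requests and every $A_j$ receives at least $3bN$ of them.

Condition on any such realization of the positions and types of these requests. Condition also on their menus and on the shared randomness. The menus contain at most $kN$ edges. Hence for some $j$, at most $kN/T\le bN$ flexible requests keep an edge of $M_j$.

At least $2bN$ requests with types in $A_j$ therefore omit their edge of $M_j$. Since $M_j$ is induced, their menus lie in the union of $Q_j$ and the pool. This union has at most $R+N+bN$ resources, and it contains all neighbors of bulk type $j$. Some request is thus unserved whenever $P_j>R+N-bN$.

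Under the conditioning, $P_j$ has law $\mathrm{Bin}\big(n-y,\tau/(n-\rho N)\big)$, where $y\le N$ is the number of flexible requests. This law is within total variation distance $O(N^4/n)$ of $\mathrm{Poisson}(\tau)$. We have $K(4-b)^2\le16K-7bK\le16K-14$. So (15) shows that, for large $N$, the gadget has an unserved request with probability at least $N^{-16K+8}$.

Summing over the gadgets, the expected unmet demand of $G_S$ is at least $N^2$. Since $n$ is a fixed power of $N$ and $bT=n^{\Omega(1/\log\log n)}$, both claims hold for a sufficiently small constant $c>0$. ∎
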